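\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Liquidation Games with Market Drop-out:\\ A Short Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the deterministic mean-field and $N$-player liquidation games of Fu, Hager and Horst, in which a player must stop trading once her inventory is exhausted. We give a short, self-contained proof that, under their standing assumptions, each game has exactly one equilibrium. Averaging a Wronskian identity over the players yields a scalar equation for the drop-out threshold, which we solve by one application of Banach's fixed-point theorem. Neither a Riccati equation nor a shooting argument is needed. Uniqueness holds among all equilibria, with no a priori condition on the sign or the regularity of the mean trading rate. The $N$-player mean rates converge uniformly to the mean-field rate if the means and the tail functions of the initial distributions converge.
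\end{abstract}

\section{Introduction}

Game-theoretic versions of the liquidation model of Almgren and Chriss \cite{AC} have been studied for finitely many players by Schied and Zhang \cite{SZ}, and for a continuum of players by Cardaliaguet and Lehalle \cite{CL} and Fu et al.~\cite{FGHP}, among others. In these models an inventory may cross zero. Fu, Hager and Horst \cite{FHH} excluded this by making zero an absorbing state. Each player's trading horizon then becomes part of the equilibrium, and the game is no longer linear.

The main result of \cite{FHH} (Theorems 4.1, 4.3 and 4.4, which rest on Theorem 3.6)\footnote{All numbering refers to the arXiv version of \cite{FHH}.} is that the mean-field game (MFG) and the $N$-player game admit an equilibrium. If the mean initial position is not zero, it is unique among the equilibria whose mean trading rate is continuous and non-zero at the terminal time. In the $N$-player game it is also unique among those whose mean rate does not change sign.

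The proof in \cite{FHH} builds candidate strategies from a Riccati equation with singular terminal condition, whose asymptotics require a separate analysis. The candidates lead to a higher-order integral equation with endogenous terminal value. This equation is solved by shooting: a family of backward equations is solved on intervals bounded away from zero, the solutions are extended, and a matching function is shown to be continuous, to be monotone and to change sign. The two games then require separate verification arguments. The subsequent paper \cite{FHH2}, which constrains the direction of trading, also relies on a Riccati equation and on root finding. We are not aware of another proof.

Our proof has three steps.
\begin{enumerate}
\item Every best response solves a linear second-order equation, and its trading rate does not jump at an early drop-out. By averaging, the mean rate of \emph{every} equilibrium has constant sign.
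\item The Wronskian of a player's inventory with one fixed solution of the homogeneous equation is an explicit function of her initial position and of a threshold $f$ common to all players. By averaging again, we obtain a closed equation for $f$.
\item This equation is the fixed-point equation of a contraction in the supremum norm, however long the horizon and however strong the interaction.
\end{enumerate}
The argument treats both games at once. It uses only linear ODE theory and Banach's theorem. It also removes the restrictions on the class in which uniqueness holds, covers a vanishing mean initial position, and dispenses with the additional convexity condition \cite[Assumption 4.2]{FHH} for the $N$-player game. Our hypotheses are the standing Assumptions 2.2 and 3.1 of \cite{FHH}, restated as Assumption~\ref{ass} below.

We use no result of \cite{FHH}, but we owe several ideas to that paper: the parameter $\delta$ that unifies the games, the threshold $f$ and the associated exit rule, the integrated tail function, the derivation of a constant sign from a backward linear equation, and the compactness argument for $N\to\infty$. Solving directly for the exit threshold goes back to Graewe, Horst and Sircar \cite{GHS}, in whose model of resource extraction it satisfies an ODE. Second-order boundary value problems were used for liquidation games without drop-out in \cite{SZ}. We verify the contraction property by Blackwell's method \cite{B}. The new ingredients are the necessary condition in the first step, the averaged Wronskian identity, and the contraction.

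Section~\ref{sec:model} introduces the games and derives the optimality conditions. Section~\ref{sec:eq} derives and solves the equilibrium equation. Section~\ref{sec:analysis} contains the main theorem and the convergence result, and Section~\ref{sec:concl} concludes.

{\sl Notation.} Function spaces are taken over $[0,T]$, and a subscript $+$ indicates non-negative functions. We write $\|\cdot\|_\infty$ for the supremum norm. Time derivatives are denoted by a dot or a prime, and differential equations are understood almost everywhere.

\section{The Model}\label{sec:model}

In this section we recall the two games and show that their optimality conditions have the same form.

\subsection{Liquidation games with market drop-out}

A player with initial position $x\in\bR$ and trading rate $\xi\in L^2$ holds the inventory $X_t=x-\int_0^t\xi_s\,ds$. The rate is admissible, written $\xi\in\mathcal A_x$, if $X_T=0$ and $X$ vanishes from its \emph{drop-out time} $\tau:=\min\{t:X_t=0\}$ onwards. In particular $\mathcal A_0=\{0\}$. Given a mean trading rate $\mu\in L^1$, her cost is
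\[
J(\xi;\mu)=\int_0^T\Big(\frac12\eta_t\xi_t^2+\kappa_t\mu_tX_t+\frac12\lambda_tX_t^2\Big)dt .
\]
We label the players by $i$. We write $x_i$ for their initial positions, $\nu_0$ for the distribution of these positions, $\E[\nu_0]$ for its mean, and $\av{\cdot}$ for the average over the players.

\begin{itemize}
\item In the \emph{$N$-player game}, $i\in\{1,\dots,N\}$ and $\av{\cdot}$ is the arithmetic mean. An equilibrium is an admissible profile $(\xi^i)$ in which each $\xi^i$ minimizes $\xi\mapsto J\big(\xi;\frac1N\xi+\frac1N\sum_{j\ne i}\xi^j\big)$ over $\mathcal A_{x_i}$. Its mean rate is $\mu=\av{\xi^i}$. We put $\delta:=1/N$.
\item In the \emph{MFG}, the players are labelled by their initial positions and $\av{\cdot}$ is the integral with respect to $\nu_0$. An equilibrium is a jointly measurable admissible profile $(\xi^i)$ with mean rate $\mu=\av{\xi^i}\in L^1$ in which each $\xi^i$ minimizes $J(\cdot\,;\mu)$ over $\mathcal A_{x_i}$.\footnote{If optimality is required only for $\nu_0$-almost every player, the same proof gives uniqueness up to a $\nu_0$-null set.} We put $\delta:=0$.
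\end{itemize}

The following conditions are in force throughout.

\begin{ass}\label{ass}
The coefficients satisfy $\lambda\in L^\infty_+$, $\kappa\in C^1_+$, $\eta\in C^1$ and $\eta>0$. The measure $\nu_0$ has a finite first absolute moment, and\footnote{For the MFG we have $\ell=\lambda$, so this inequality is automatic. Our proof of existence and uniqueness then needs only $\kappa\in L^\infty_+$.}
\[
\ell:=\lambda+\delta\dot\kappa\ge0 .
\]
\end{ass}

For $\xi\in\mathcal A_x$, integration by parts gives $\int_0^T\kappa\xi X\,dt=\frac12\kappa_0x^2+\frac12\int_0^T\dot\kappa X^2\,dt$. In both games, therefore, a profile with mean rate $\mu$ is an equilibrium if and only if each $\xi^i$ minimizes $J_{u^i}$ over $\mathcal A_{x_i}$, where
\[
J_u(\xi):=\int_0^T\Big(\frac12\eta_t\xi_t^2+\frac12\ell_tX_t^2+u_tX_t\Big)dt,
\qquad u^i:=\kappa(\mu-\delta\xi^i).
\]
The function $u^i$ is the price pressure exerted by the other players. It is held fixed in the minimization.

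\subsection{Optimality conditions and verification}

The next lemma gives a condition that is always necessary for optimality, and sufficient under a sign condition.

\begin{lemma}\label{lem:opt}
Let $u\in L^1$, and let $\xi\in\mathcal A_x$ have inventory $X$ and drop-out time $\tau$. Consider the condition
\begin{equation}\label{eq:EL}
\eta\xi\text{ is absolutely continuous on }[0,T]\quad\text{and}\quad-(\eta\xi)'=\ell X+u\one_{[0,\tau)} .
\end{equation}
\begin{itemize}
\item[i)] If $\xi$ minimizes $J_u$ over $\mathcal A_x$, then a version of $\xi$ satisfies \eqref{eq:EL}.
\item[ii)] If \eqref{eq:EL} holds and $xu\ge0$ a.e.\ on $[\tau,T]$, then $\xi$ is the unique minimizer.
\end{itemize}
\end{lemma}

\begin{proof}
The case $x=0$ is trivial, and by symmetry we may assume that $x>0$.

i) If $Z$ is Lipschitz and $X+\varepsilon Z$ is an admissible inventory for all small $\varepsilon>0$, then
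\begin{equation}\label{eq:var}
\int_0^T\big(-\eta\xi\dot Z+(\ell X+u)Z\big)\,dt\ge0 .
\end{equation}
This applies to $\pm Z$ whenever $Z$ has compact support in $(0,\tau)$, so the equation in \eqref{eq:EL} holds on $(0,\tau)$. In particular $\xi_{\tau-}$ exists. It is non-negative because $X>0$ on $[0,\tau)$ and $X_\tau=0$.

It remains to show that $\xi_{\tau-}=0$ if $\tau<T$. For $0<r<\tau\wedge(T-\tau)$ let $Z_t:=(1-|t-\tau|/r)^+$. Then $X+\varepsilon Z$ is admissible, with drop-out time $\tau+r$. After an integration by parts on $[0,\tau]$, inequality \eqref{eq:var} reads $\eta_\tau\xi_{\tau-}\le\int_\tau^{\tau+r}uZ\,dt$. Now let $r\to0$.

ii) Let $\tilde\xi\in\mathcal A_x$ have inventory $\tilde X$. Expanding the squares and integrating by parts with \eqref{eq:EL}, we find
\[
J_u(\tilde\xi)-J_u(\xi)=\frac12\int_0^T\big(\eta(\tilde\xi-\xi)^2+\ell(\tilde X-X)^2\big)\,dt+\int_\tau^Tu\tilde X\,dt .
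\]
Since $\tilde X\ge0$, this is positive unless $\tilde\xi=\xi$.
\end{proof}

An integrating factor removes a player's own impact from \eqref{eq:EL}. Let
\[
\rho_t:=\exp\Big(-\delta\int_0^t\frac{\kappa_s}{\eta_s}\,ds\Big),\qquad a:=\rho\eta>0,\qquad b:=\rho\ell\ge0,\qquad c:=\rho\kappa\ge0 .
\]
Since $\xi^i$ vanishes after $\tau^i$, condition \eqref{eq:EL} for $\xi=\xi^i$ and $u=u^i$ is equivalent to the boundary value problem
\begin{equation}\label{eq:bvp}
\dot X^i=-\xi^i,\qquad-(a\xi^i)'=bX^i+c\mu\one_{[0,\tau^i)},\qquad X^i_0=x_i,\quad X^i_T=0,
\end{equation}
with $X^i$ and $a\xi^i$ absolutely continuous on $[0,T]$. From now on the two games differ only in the values of $a$, $b$, $c$ and $\nu_0$.

\subsection{A Wronskian identity}

Let $h$ solve the linear initial value problem
\begin{equation}\label{eq:h}
(a\dot h)'=bh,\qquad h_0=0,\quad a_0\dot h_0=1 .
\end{equation}
Since $b\ge0$, the Picard iterates for the pair $(h,a\dot h)$ are non-negative. Hence $a\dot h$ is non-decreasing, $a\dot h\ge1$, and $h>0$ on $(0,T]$. We define
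\[
WX:=a(\dot hX-h\dot X),\qquad (Sw)_t:=h_t\int_t^T\frac{w_s}{a_sh_s^2}\,ds\quad(0<t\le T).
\]
As $WX=-ah^2(X/h)'$, for $w\in C^0$ and $X$ locally absolutely continuous on $(0,T]$ we have
\begin{equation}\label{eq:inv}
WX=w\ \text{ and }\ X_T=0\qquad\Longleftrightarrow\qquad X=Sw .
\end{equation}
With a rate $\mu\in L^1$ we associate the functions
\begin{equation}\label{eq:Mf}
M_t:=\int_t^T\mu_s\,ds,\qquad f_t:=\int_0^tc_sh_s\mu_s\,ds .
\end{equation}

\begin{lemma}\label{lem:lin}
For any $\mu\in L^1$, $x_i\in\bR$ and $\tau^i\in[0,T]$, the linear problem \eqref{eq:bvp} has a unique solution. It satisfies $\|X^i\|_\infty+\|\xi^i\|_\infty\le C(|x_i|+\|\mu\|_{L^1})$, with $C$ independent of $(\mu,x_i,\tau^i)$, and
\begin{equation}\label{eq:wr}
(WX^i)_t=x_i-f_{t\wedge\tau^i},\qquad t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ solve the differential equation in \eqref{eq:bvp} with $Z_0=x_i$ and $\dot Z_0=0$. Every solution that starts at $x_i$ differs from $Z$ by a multiple of $h$. Thus $X^i=Z-(Z_T/h_T)h$, and the bound follows from Gr\"onwall's inequality for $(Z,a\dot Z)$. Finally, $(WX^i)_0=x_i$ and
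\[
(WX^i)'=(a\dot h)'X^i+h(a\xi^i)'=-ch\mu\one_{[0,\tau^i)} .\qedhere
\]
\end{proof}

\section{The equilibrium equation}\label{sec:eq}

We now average over the players, first in \eqref{eq:bvp} and then in \eqref{eq:wr}. By the bound in Lemma~\ref{lem:lin} and the moment condition on $\nu_0$, these averages exist and commute with integration in time.

\subsection{Reduction to a scalar equation}

The first average determines the sign of the mean rate.

\begin{lemma}\label{lem:sign}
The mean rate $\mu$ of any equilibrium has a Lipschitz version. It satisfies
\[
\sign(\mu_t)=\sign(\E[\nu_0])\ \text{ for all }t\in[0,T],\qquad\|\mu\|_\infty+\|\dot\mu\|_\infty\le C\,|\E[\nu_0]|,
\]
where $C$ depends only on $T,\eta,\kappa,\lambda$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:opt}\,i), every player satisfies \eqref{eq:bvp}. Let $m_t:=\av{\one_{\{t<\tau^i\}}}\in[0,1]$ be the proportion of active players. Since $\av{X^i}=M$, averaging shows that $p:=a\mu$ satisfies
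\[
p_t=p_T+\int_t^T(b_sM_s+c_sm_s\mu_s)\,ds
=p_T+\int_t^T\frac{c_sm_s+\int_t^sb_r\,dr}{a_s}\,p_s\,ds .
\]
This is a linear Volterra equation whose kernel takes values in some interval $[0,L]$, with $L$ independent of $\delta$ and $m$. Its Neumann series gives $p=p_Tv$ for a function $v$ with $1\le v\le e^{LT}$. Moreover,
\[
\E[\nu_0]=M_0=p_T\int_0^T\frac{v_t}{a_t}\,dt .
\]
This yields the sign of $\mu$ and the bound on $\|\mu\|_\infty$. The equation for $p$ then gives the bound on $\|\dot\mu\|_\infty$.
\end{proof}

Changing the sign of all positions and rates leaves the costs unchanged. For the rest of this section we may therefore assume that
\[
\E[\nu_0]\ge0 .
\]
For $x,y\in\bR$ let
\[
\gamma(x,y):=\begin{cases}(x-y)^+,&x\ge0,\\ x-y,&x<0,\end{cases}
\qquad\qquad G(y):=\int_\bR\gamma(x,y)\,\nu_0(dx).
\]
Like each $\gamma(x,\cdot)$, the function $G$ is convex, non-increasing and $1$-Lipschitz. In terms of the tail function $q_0(x):=\nu_0([x,\infty))$,
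\begin{equation}\label{eq:G}
G(y)=\E[\nu_0]-(1-q_0(0))\,y-\int_0^yq_0(x)\,dx,\qquad y\ge0 .
\end{equation}
The second average leads to the \emph{equilibrium equation} $WM=G(f)$, that is,
\begin{equation}\label{eq:E}
a_th_t\mu_t+a_t\dot h_t\int_t^T\mu_s\,ds=G\Big(\int_0^tc_sh_s\mu_s\,ds\Big)\qquad\text{for a.e. }t\in[0,T].
\end{equation}

\begin{proposition}\label{prop:char}
Let $\E[\nu_0]\ge0$. A function $\mu\in L^1$ is the mean rate of an equilibrium if and only if $\mu\ge0$ and $\mu$ solves \eqref{eq:E}. The equilibrium is then determined by $\mu$: with $\inf\emptyset:=T$,
\begin{equation}\label{eq:strat}
X^i=S\gamma(x_i,f),\qquad\tau^i=\inf\{t\in[0,T]:f_t=x_i\}.
\end{equation}
\end{proposition}

\begin{proof}
Consider an equilibrium. By Lemma~\ref{lem:sign} we have $\mu\ge0$, so $f$ is non-negative and non-decreasing. We claim that
\begin{equation}\label{eq:wg}
WX^i=\gamma(x_i,f).
\end{equation}
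If $\tau^i<T$, then $WX^i$ vanishes after $\tau^i$. By \eqref{eq:wr}, $x_i=f_{\tau^i}\ge0$ and $WX^i=(x_i-f)^+$. If $\tau^i=T$, then $x_i\neq0$ and $WX^i=x_i-f$. For $x_i<0$ this is the claim. For $x_i>0$ the claim follows from $x_i-f_T=a_Th_T\xi^i_T\ge0$. Averaging \eqref{eq:wg} gives \eqref{eq:E}, and \eqref{eq:inv} gives $X^i=S\gamma(x_i,f)$. Hence there is at most one equilibrium with mean rate $\mu$.

Conversely, let $\mu\in L^1_+$ solve \eqref{eq:E}. Define $\tau^i$ by \eqref{eq:strat}, and let $(X^i,\xi^i)$ solve \eqref{eq:bvp}. Since $f$ is non-decreasing with $f_0=0$, identity \eqref{eq:wr} again becomes \eqref{eq:wg}, so $X^i=S\gamma(x_i,f)$. In particular the profile is measurable. The function $\gamma(x_i,f)$ has the strict sign of $x_i$ on $[0,\tau^i)$ and vanishes on $(\tau^i,T]$. By the definition of $S$, the same is true of $X^i$. Thus $\xi^i$ is admissible with drop-out time $\tau^i$.

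By \eqref{eq:E} and \eqref{eq:inv} we have $\av{X^i}=SG(f)=M$, so the profile has mean rate $\mu$. Finally, if $\tau^i<T$, then $x_i\ge0$ and $u^i=\kappa\mu\ge0$ on $(\tau^i,T]$. By Lemma~\ref{lem:opt}\,ii), every $\xi^i$ is the unique best response.
\end{proof}

\subsection{Existence and uniqueness of solutions}

We solve \eqref{eq:E} with $f$ as the unknown. By \eqref{eq:inv}, if $M=Sw$ and $\mu=-\dot M$, then
\begin{equation}\label{eq:mu}
a_th_t\mu_t=w_t-\int_t^TK(t,s)\,w_s\,ds,\qquad K(t,s):=\frac{a_t\dot h_th_t}{a_sh_s^2}\ge0 .
\end{equation}
Because $a\dot h$ is non-decreasing, the kernel has mass at most one:
\begin{equation}\label{eq:mass}
\int_t^TK(t,s)\,ds\le h_t\int_t^T\frac{\dot h_s}{h_s^2}\,ds=1-\frac{h_t}{h_T}\le1,\qquad 0<t\le T.
\end{equation}
This bound and the convexity of $G$ yield a contraction.

\begin{theorem}\label{thm:E}
If $\E[\nu_0]\ge0$, then \eqref{eq:E} has exactly one solution $\mu\in L^1_+$.
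\end{theorem}

\begin{proof}
Put $k:=c/a=\kappa/\eta$ and $g:=G^+$. The function $g$ is again convex, non-increasing and $1$-Lipschitz. For an arbitrary $f\in C^0$ let
\[
R(f)_t:=g(f_t)-\int_t^TK(t,s)\,g(f_t\vee f_s)\,ds,\qquad 0<t\le T .
\]
This function is continuous on $(0,T]$, and \eqref{eq:mass} gives
\begin{equation}\label{eq:R}
0\le R(f)\le g(f).
\end{equation}
We first solve the problem
\begin{equation}\label{eq:f}
\dot f=kR(f),\qquad f_0=0,
\end{equation}
and then show that it is equivalent to \eqref{eq:E}.

\smallskip
\emph{Step 1: problem \eqref{eq:f} has exactly one solution.} The map $H(f):=f+R(f)$ is order-preserving, because $y\mapsto y+g(y)$ and $y\mapsto-g(y)$ are non-decreasing. For a constant $r\ge0$, the function $D(y):=g(y)-g(y+r)$ is non-negative and, by convexity, non-increasing. Hence, by \eqref{eq:mass},
\[
H(f+r)_t-H(f)_t=r-D(f_t)+\int_t^TK(t,s)\,D(f_t\vee f_s)\,ds\le r .
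\]
With $r=\|\tilde f-f\|_\infty$ we obtain $H(\tilde f)\le H(f+r)\le H(f)+r$. By symmetry, $H$ is $1$-Lipschitz in the supremum norm. Writing the equation in \eqref{eq:f} as $\dot f+kf=kH(f)$, we see that its solutions are the fixed points of
\[
\Phi:C^0\to C^0,\qquad\Phi(f)_t:=\int_0^tk_s\,e^{-\int_s^tk_v\,dv}\,H(f)_s\,ds .
\]
This map is a contraction with constant $1-\exp(-\int_0^Tk_s\,ds)<1$, so Banach's theorem applies.

\smallskip
\emph{Step 2: uniqueness.} Let $\mu\in L^1_+$ solve \eqref{eq:E}, and define $M$ and $f$ by \eqref{eq:Mf}. The left-hand side of \eqref{eq:E} is non-negative, so $G(f)=g(f)$ and $M=Sg(f)$. Since $f$ is non-decreasing, \eqref{eq:mu} gives $ah\mu=R(f)$. Therefore $\dot f=ch\mu=kR(f)$. Step~1 determines $f$, and with it $M$ and $\mu$.

\smallskip
\emph{Step 3: existence.} Let $f$ solve \eqref{eq:f}. By \eqref{eq:R}, $f$ is non-decreasing, and it is constant on every interval on which $G(f)<0$. Since $G(f_0)=\E[\nu_0]\ge0$, continuity forces $G(f)\ge0$ throughout. Thus $g(f)=G(f)$.

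On $(0,T]$ put $M:=Sg(f)$ and $\mu:=-\dot M$. By \eqref{eq:mu}, $ah\mu=R(f)$. Hence $\mu\ge0$ and $\dot f=ch\mu$. Moreover, $\mu$ is integrable because
\[
\int_t^T\mu_s\,ds=M_t\le a_t\dot h_tM_t=\int_t^TK(t,s)\,g(f_s)\,ds\le g(0).
\]
So $M$ and $f$ are the functions that \eqref{eq:Mf} associates with $\mu$, and $WM=G(f)$ by \eqref{eq:inv}.
\end{proof}

\section{Equilibrium analysis}\label{sec:analysis}

\subsection{Equilibria in the MFG and the $N$-player game}

The main theorem now follows for both games at once.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the MFG $(\delta=0)$ and the $N$-player game $(\delta=1/N)$ each have exactly one equilibrium, in which every player uses her unique best response. The mean rate $\mu$ is Lipschitz, and $\sign(\mu_t)=\sign(\E[\nu_0])$ for all $t\in[0,T]$.

If $\E[\nu_0]\ge0$, then $\mu$ is the unique solution of \eqref{eq:E} in $L^1_+$, and the inventories and drop-out times are given by \eqref{eq:strat}. If $\E[\nu_0]<0$, the equilibrium is the negative of the one with initial positions $-x_i$.
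\end{theorem}

\begin{proof}
By symmetry let $\E[\nu_0]\ge0$. Proposition~\ref{prop:char} puts the equilibria in bijection with the solutions of \eqref{eq:E} in $L^1_+$, and its proof shows that the best responses are unique. By Theorem~\ref{thm:E} there is exactly one such solution. Its regularity and sign are given by Lemma~\ref{lem:sign}.
\end{proof}

The next two remarks recover the description of the equilibrium given in \cite{FHH}. They are not used elsewhere.

\begin{remark}[Monotonicity of trading]
Let $\E[\nu_0]\ge0$. By \eqref{eq:strat}, buyers stay in the market until $T$, while a seller leaves when $f$ reaches her initial position. For a seller, $w=(x_i-f)^+$ is non-negative and non-increasing. Hence $\xi^i\ge0$ by \eqref{eq:mu} and \eqref{eq:mass}, so she never buys. The proof of Lemma~\ref{lem:opt}\,ii) used the drop-out constraint on $\tilde X$ only through $\tilde X\ge0$. Her strategy is therefore also the unique optimal one under a short-selling constraint.
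\end{remark}

\begin{remark}[The higher-order integral equation]
Let $\E[\nu_0]>0$. The weight $h^\delta$ of \cite{FHH} equals $\rho h$, since differentiation shows that $h^\delta/\rho$ solves \eqref{eq:h}. In differential form, the equilibrium equation solved in \cite[Theorem 3.6]{FHH} thus reads\footnote{In \cite{FHH} the term $1-q_0(0)=\nu_0((-\infty,0))$ in $m$ appears as $\nu_0((-\infty,0])$. The two differ only if $\nu_0$ has an atom at zero. Players who start at zero never trade, so they must not be counted as active.}
\begin{equation}\label{eq:FHH}
\begin{split}
-(a\mu)'&=bM+cm\mu,\qquad m:=1-q_0(0)+q_0(f),\\
a_Th_T\mu_T&=\E[\nu_0]-(1-q_0(0))f_T-\int_0^{f_T}q_0(x)\,dx .
\end{split}
\end{equation}
By the Volterra argument in Lemma~\ref{lem:sign}, any solution has constant sign. It is positive, because $\mu\le0$ would give $f_T\le0$ and hence $a_Th_T\mu_T\ge\E[\nu_0]>0$. For absolutely continuous $\mu\ge0$, formula \eqref{eq:G} yields
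\[
(WM-G(f))'=h\big((a\mu)'+bM+cm\mu\big),
\]
and the second line of \eqref{eq:FHH} says that $WM-G(f)$ vanishes at $T$. Hence the equilibrium rate is the unique solution of \eqref{eq:FHH}. Moreover, $G(f_T)=a_Th_T\mu_T>0$ implies $f_T<\sup\operatorname{supp}\nu_0$, and $f_T>0$ unless $\kappa\equiv0$.
\end{remark}

\subsection{Convergence to the MFG equilibrium}

Equation \eqref{eq:E} contains no singular or discontinuous term, so we can pass to the limit in it directly. Let $\mu^N$ be the equilibrium mean rate of an $N$-player game with initial distribution $\nu_0^N$ and tail function $q_0^N$. Let $\mu$ be that of the MFG with initial distribution $\nu_0$.

\begin{proposition}\label{prop:conv}
Let Assumption~\ref{ass} hold for the MFG and for all large $N$, and let $\E[\nu_0]\ge0$. If $\E[\nu_0^N]\to\E[\nu_0]$ and $q_0^N\to q_0$ pointwise on $[0,\infty)$, then $\|\mu^N-\mu\|_\infty\to0$. For $\E[\nu_0]<0$ the same holds with the tail functions of the reflected measures.
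\end{proposition}

\begin{proof}
If $\E[\nu_0]=0$, the claim follows from the bound in Lemma~\ref{lem:sign}. Let $\E[\nu_0]>0$. For large $N$, the rate $\mu^N$ is non-negative and solves \eqref{eq:E} with data $a^N,c^N,h^N,G^N$. The coefficients $(a^N,b^N,c^N)$ converge uniformly to $(\eta,\lambda,\kappa)$. By Gr\"onwall's inequality, $(h^N,a^N\dot h^N)$ converges uniformly to its mean-field counterpart. By \eqref{eq:G} and dominated convergence, $G^N\to G$ locally uniformly on $[0,\infty)$.

By Lemma~\ref{lem:sign} and the Arzel\`a--Ascoli theorem, $(\mu^N)$ is relatively compact in $C^0$. Every accumulation point is a non-negative solution of the mean-field equation \eqref{eq:E}, and so equals $\mu$ by Theorem~\ref{thm:E}. The case $\E[\nu_0]<0$ follows by reflection.
\end{proof}

\begin{remark}
The statement of \cite[Proposition 4.5]{FHH} assumes uniform convergence of $q_0^N$ and does not list convergence of the means. The latter is necessary for the conclusion, since $\int_0^T\mu^N_t\,dt=\E[\nu_0^N]$, and it does not follow from the former. For example, let one player hold $N$ shares and all others one share. Then $q_0^N$ converges uniformly to the tail function of the unit mass at $1$, while $\E[\nu_0^N]\to2$.
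\end{remark}

\section{Conclusion}\label{sec:concl}

Under the standing assumptions of \cite{FHH}, we reduced both liquidation games to the scalar equation \eqref{eq:E} and solved it by a single contraction. Because the reduction starts from necessary conditions, it accounts for all equilibria. The proof is constructive: the iterates of $\Phi$ converge geometrically to the drop-out threshold, with a contraction constant $1-\exp(-\int_0^T\kappa_t/\eta_t\,dt)$ that depends neither on the number of players nor on their initial positions.

\end{document}
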